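# A SUPERPOLYNOMIAL ORACLE LOWER BOUND FOR PIVOTING IN NONLINEAR PROGRAMS WITH POSITIVELY BOUNDED JACOBIANS

Claude

*Autonomous unpublished manuscript*

## CHAPTER I

## INTRODUCTION

### I-1. The Complementarity Problem and Its Pivots

Given a mapping $W:R^N\to R^N$, the nonlinear complementarity problem asks for a vector $z$ such that

$$z\ge 0,\qquad W(z)\ge 0,\qquad zW(z)=0. \tag{1}$$

Cottle [4] proved that (1) is solvable when $W$ has a *positively bounded Jacobian*: for some $\delta>0$, all principal minors of $J_W(z)$ lie between $\delta$ and $\delta^{-1}$ at every $z$. His proof uses nonlinear principal pivots, and it yields an algorithm whenever the pivoted functions can be computed. Suppose that they can be evaluated at unit cost. Can some method, however it chooses its pivots, solve (1) with polynomially many such evaluations?

We allow a somewhat larger class of operations. In one *step*, an algorithm chooses $\alpha\in[0,1]^N$ and $\gamma\in R^N$. It receives the exact solution $z$ of

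$$\alpha_i z_i+(1-\alpha_i)W_i(z)=\gamma_i,\qquad 1\le i\le N, \tag{2}$$

together with the germ of $W$ at $z$, which includes the value and all derivatives there. Steps are its only access to $W$, and all other computation is free.

The principal minors of the Jacobian of the left side of (2) are convex combinations of $1$ and the principal minors of $J_W$. That Jacobian is therefore positively bounded, and $N$ successive pivots show that (2) has exactly one solution.

When all $\alpha_i=1$, a step evaluates $W$. When $\alpha\in\{0,1\}^N$, it evaluates any principal transform of $W$ at any values of the nonbasic variables. Fractional $\alpha$ gives the exact regularized solves used in splitting methods. A solution of (1) is a basic solution, so $2^N$ steps always suffice.

### I-2. Results Presented in This Paper

The answer to the question is negative, even for $\delta=1$. For every large $N$ we construct $C^\infty$ mappings **all of whose principal minors are identically 1** and on which every algorithm, randomized or not, needs more than

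$$N^{\ln N/(65\ln\ln N)} \tag{3}$$

steps in the worst case. The bound holds for reaching a residual of $1/8$. The solutions lie in the unit cube, and the first derivatives are at most $2^{\sqrt N}$. Thus no bound on the number of steps can be polynomial in $N$, $1/\delta$, the reciprocal accuracy, and the logarithm of the Lipschitz constant.

Earlier lower bounds do not decide the question. Murty [10] showed that particular pivot methods take exponential time on linear problems. A single step reveals an affine mapping, however, so such examples say nothing about all algorithms. The exponential bound of Hirsch, Papadimitriou, and Vavasis [7] concerns evaluations of general continuous mappings. Structure can remove that difficulty: polynomially many evaluations suffice for contractions in the maximum norm [3].

The closest work concerns unique sink orientations of cubes, which abstract the signs of basic solutions [13], [14]. Schurr and Szabó [11] proved a nearly quadratic query bound for finding the sink, and a superpolynomial bound has recently been proved in [5]. These results concern abstract orientations and queries that return only signs. For (1), one needs an actual mapping with the required minors at every point. Its numerical values and derivatives must give nothing away, even at the solution of an arbitrary system (2).

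Chapter II introduces mappings whose Jacobians have acyclic graphs. They are smooth counterparts of the Boolean networks of Shih and Dong [12], and the fixed point property we use also appears in the causal theory of Baumeler and Wolf [1]. Chapter III contains the main construction, which runs two such mappings in succession on the same variables and preserves acyclicity. It plays the role that replacement of a subcube plays in [11].

Chapter IV uses the construction to multiply the number of queries by a power of $N$, while multiplying the dimension by only a power of $\ln N$. We take from [5] the plan of starting with a one-query problem and amplifying the assertion that every query leaves many coordinates wrong. Recursion on the dimension is also used for Tarski fixed points in [2]. Chapter V proves the main theorem and shows that $C^\infty$ cannot be replaced in it by real-analytic.

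The result has limits. The bound (3) is superpolynomial but not exponential. It is an oracle bound, and it does not settle the linear problem with a P-matrix, for which see [9]. A search for the critical value of a driving variable, as in Cottle's method, is charged for the steps it uses.

### I-3. Notations and Terminology

*Smooth* means $C^\infty$, and $|\cdot|$ denotes the maximum norm. We fix a smooth nondecreasing function $S$ with $S(t)=0$ for $t\le0$, $S(t)=1$ for $t\ge1$, and $0<S(t)<1$ otherwise.

The numbers $\sigma=1,2,3$ are called *symbols*. The components of $y\in R^3$ are written $y^\sigma$. The unit vectors of $R^3$ are $v_1,v_2,v_3$, and $\Delta$ is their convex hull.

(4) *Remark.* A smooth function with values in $[0,1]$ has zero derivative wherever it equals $0$ or $1$. Hence a smooth mapping into $\Delta$ has zero derivative wherever its value is a vertex. This fact will be used throughout.

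We need three standard tail bounds (see [8]). If $X$ is binomial with mean $\mu$, and $Y$ is the average of $s$ independent variables with values in $[0,1]$, then

$$\Pr[X\le \mu/2]\le e^{-\mu/8},\qquad \Pr[X\ge2\mu]\le e^{-\mu/3},\qquad \Pr[Y\le EY-t]\le e^{-2st^2}. \tag{5}$$

Formulas and statements share one numbering in each chapter. A reference such as II-(3) points to another chapter.

## CHAPTER II

## ACYCLIC SYSTEMS

### II-1. Unit Principal Minors

The *graph* of a square matrix $A$ has an arc $j\to i$ whenever $a_{ij}\ne0$. A loop counts as a cycle.

(1) **Lemma.** All principal minors of $I-A$ equal $1$ if, and only if, the graph of $A$ has no directed cycle.

*Proof.* If there is no cycle, a simultaneous permutation of rows and columns makes $A$ strictly triangular. Otherwise take a shortest cycle. Its vertices span no other arcs, so the corresponding principal minor of $I-A$ is $1$ minus the nonzero product of the entries on the cycle. ∎

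(2) **Definition.** A *system of order $n$* is a smooth mapping $G:(R^3)^n\to\Delta^n$ such that, at every point $u$, the graph with an arc $j\to i$ whenever $\partial G_i/\partial u_j\neq0$ has no directed cycle. An index with no incoming arc is a *source* at $u$.

The graph may change from point to point. In particular, there need be no single order of the variables in which $G$ is triangular.

(3) **Lemma.** Let $G$ be a system and let $f_i:R^3\to R^3$ be smooth. The equations

$$u_i=f_i(y_i)\quad(1\le i\le n),\qquad y=G(u)$$

have exactly one solution. If the $f_i$ depend smoothly on parameters, so does the solution. Suppose a parameter $t$ occurs only in $f_i$, and $\partial y_{i'}/\partial t\ne0$. Then $\partial f_i/\partial t\neq0$, and the graph of $G$ at $u$ has a path of positive length from $i$ to $i'$.

*Proof.* The mapping $f\circ G$ is continuous and bounded, so it has a fixed point by Brouwer's theorem. Let $D$ be the block diagonal Jacobian of $f$, and let $J=J_G$. After a permutation, $DJ$ is strictly block triangular. Hence $u\mapsto u-f(G(u))$ has unit principal minors.

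The Gale–Nikaido theorem [6] states that a differentiable mapping on a rectangular region is one-to-one if all principal minors of its Jacobian are positive there. This gives uniqueness. The implicit function theorem gives smoothness and the finite expansion

$$\frac{\partial y}{\partial t}=\sum_{r\ge0}(JD)^rJ\,\frac{\partial f}{\partial t},$$

from which the last assertion follows. ∎

### II-2. Probes and Defects

One may think of $G_i$ as the symbol demanded of index $i$, and of $u_i^\sigma$ as the credit that this index earns for the symbol $\sigma$. A probe prescribes how each index responds to its demand, but it must give up one symbol at each index. In Chapter V this restriction will come from the fact that an affine function cannot approximate $\max(0,t)$ at all three points $t=-1,0,1$.

(4) **Definition.** A *probe* is a list of smooth mappings $f_i:R^3\to[0,1]^3$ such that, for each $i$, there is a symbol $\sigma$ with $f_i^\sigma(v_\sigma)=0$. The *reply* of $G$ consists of the solution $u$ of $u=f(G(u))$, called the *reply point*, and the germ of $G$ at $u$. An index $i$ is a *defect* of $G$ at $u$ if, for some $\sigma$,

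$$G_i(u)=v_\sigma\quad\text{and}\quad u_i^\sigma<1 .$$

(5) **Definition.** A finitely supported distribution of systems is *$(T,k,p)$-hard* if, for every rule that chooses $T$ probes adaptively, the probability that some reply point has fewer than $k$ defects is at most $p$.

It makes no difference whether the rule may use independent randomness, since one can condition on that randomness.

(6) **Lemma.** There is a $(1,k,e^{-k/4})$-hard distribution of constant systems of order $6k$.

*Proof.* Choose each $G_i$ independently and uniformly from $v_1,v_2,v_3$. For a fixed probe, the indices are defects independently, each with probability at least $1/3$. Apply I-(5). ∎

## CHAPTER III

## THE COMPOSITE OF TWO SYSTEMS

### III-1. The Construction

Fix positive integers $n,s,M$, an integer $q\ge3$, and a number $\theta\ge1$. Arrange $nsq$ indices in $n$ *blocks*, each having $s$ rows and $q$ columns. We write $i$ for a block and $j$ for an index. A *stage* consists of:

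- a system $G$ of order $n$;
- a *color* $c(i)\in\{1,\dots,M\}$ for each block;
- three disjoint *keys* $E_i^1,E_i^2,E_i^3$ in each block, each containing one index from every row.

If $j\in E_i^\sigma$, its *class* is $c(i)$, and we put $m_j=v_\sigma$. Every other index has class $M+1$ and $m_j=v_1$.

From a stage and a system $K$ of order $nsq$ we shall build a system $H$ of order $nsq$. At an ordinary point, $H$ imitates $G$, with one block for each index of $G$. When nearly all blocks of some color have high credit on all three keys, $H$ abandons $G$. It then runs $K$ on all variables except certain keys, whose demands it holds constant.

Let $x\in(R^3)^{nsq}$. The lack of credit in a block and in its key is measured by

$$\beta_i^\sigma=\frac1{sq}\sum_{j\in\text{block }i}(1-x_j^\sigma),\qquad b_i^\sigma=\frac1s\sum_{j\in E_i^\sigma}(1-x_j^\sigma). \tag{1}$$

Put

$$B_i^\sigma=S(18\beta_i^\sigma-5),\qquad A_i^\sigma=1-S(18b_i^\sigma-3)\,B_i^\sigma . \tag{2}$$

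By II-(3), the equations

$$u_i^\sigma=S(8y_i^\sigma-7)\,A_i^\sigma,\qquad y=G(u) \tag{3}$$

define smooth functions $u(x)$ and $y(x)$. Next put

$$L_i=\sum_\sigma S(8y_i^\sigma-6)\,S(18b_i^\sigma-2),\qquad R_i=1-\prod_\sigma\bigl(1-S(18b_i^\sigma-1)\bigr), \tag{4}$$

$$\Lambda_c=\sum_{c(i)=c}L_i,\qquad d_c=\sum_{c(i)=c}R_i\qquad(1\le c\le M). \tag{5}$$

At most one term of $L_i$ is nonzero, so $L_i,R_i\in[0,1]$. The function $d_c$ depends only on the variables of class $c$.

The passage from $G$ to $K$ is governed by the switches

$$\phi=1-\prod_{c=1}^M S(\Lambda_c/\theta-3),\qquad \omega=1-\prod_{c=1}^M S(d_c/\theta-2), \tag{6}$$

$$g_c=1-\prod_{c'<c}S\!\left(\frac{d_{c'}-\theta_c}{\theta_{c+1}-\theta_c}\right)\qquad(1\le c\le M+1), \tag{7}$$

where $\theta=\theta_1<\theta_2<\dots<\theta_{M+2}=2\theta$ are equally spaced. In particular $g_1=0$.

For $t\in\Delta$ let

$$\tau(t)=t+\sum_\sigma S(4t^\sigma-2)(v_\sigma-t).$$

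Then $\tau(t)\in\Delta$, and $\tau(t)=v_\sigma$ when $t^\sigma\ge3/4$. For an index $j$ of block $i$ and class $c$, define

$$P_j=\begin{cases}\tau(y_i)+\phi\,(1-L_i)\,(m_j-\tau(y_i))&\text{if } j \text{ lies in a key},\\ \tau(y_i)&\text{otherwise},\end{cases} \tag{8}$$

$$\tilde x_j=S(2g_c-1)\,x_j,\qquad Q_j=m_j+S(2g_c)\,\bigl(K_j(\tilde x)-m_j\bigr). \tag{9}$$

The *composite* of the stage with $K$ is

$$H=(1-\omega)P+\omega Q. \tag{10}$$

It is smooth, and each $H_j$ takes values in $\Delta$.

(11) **Lemma.** The following hold at every $x$.

(a) If $L_i>0$, then $R_i=1$. Hence $\Lambda_c\le d_c$.

(b) If $\omega>0$, then $\phi=1$.

(c) If $g_c>0$, then $\omega=1$ and $g_{c''}=1$ for all $c''>c$.

(d) If $g_c<1$, then $d_{c'}>\theta$ for all $c'<c$.

*Proof.* In (a), some $b_i^\sigma$ exceeds $2/18$. In (b), some color has $\Lambda_c\le d_c<3\theta$. In (c), some $c'<c$ has $d_{c'}<\theta_{c+1}$, and $\theta_{c+1}$ is at most $2\theta$ and at most $\theta_{c''}$. In (d), every factor in (7) is positive. ∎

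The *front* at $x$ is the largest class $a$ with $g_a<1$. By (11c), $g_c=0$ for $c<a$, while $g_c=1$ for $c>a$. If $\omega(x)<1$, the front is $M+1$ and $Q=m$ near $x$.

### III-2. An Invariance Theorem

(12) **Theorem.** The composite $H$ is a system.

*Proof.* Fix $x$. A source lies on no cycle, and by I-(4) every index with $H_j(x)=m_j$ is a source.

*Case $\omega(x)=1$.* Here $H$ and $Q$ have the same value and derivative at $x$. Let $a$ be the front. All indices of class less than $a$ are sources. The function $g_a$ depends only on these indices, and every other $g_c$ has zero derivative. Consequently, if $j$ is not a source, $\partial H_{j'}/\partial x_j$ is a scalar multiple of $\partial K_{j'}/\partial \tilde x_j$. A cycle of $H$ at $x$ would thus be a cycle of $K$ at $\tilde x$.

*Case $\omega(x)<1$.* Near $x$ we have $H=(1-\omega)P+\omega m$. There are two kinds of sources to note.

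(i) If $j\in E_i^\sigma$ and $y_i^\sigma\ge3/4$, then $P_j=m_j$, so $j$ is a source.

(ii) If $\partial\omega/\partial x_j\ne0$, then $j$ is a source. Indeed $\omega>0$, so $\phi=1$. Also $j$ lies in a key of a block with $0<R_i<1$, so $L_i=0$. Therefore $P_j=m_j$.

Now let $j$, in block $i$, lie on a cycle. By (ii), $\partial P/\partial x_j\ne0$. The mapping $P$ depends on $x$ only through $y$ and through the key averages written explicitly in the formula for $L$. The coefficient $S(8y_i^\sigma-6)$ in that formula vanishes unless $y_i^\sigma>3/4$, and in that event $E_i^\sigma$ consists of sources by (i). It follows that $\partial y/\partial x_j\ne0$.

By II-(3), there is then a symbol $\sigma$ with $y_i^\sigma>7/8$ and $\partial A_i^\sigma/\partial x_j\ne0$. This forces $A_i^\sigma<1$, hence $b_i^\sigma>3/18$, hence $L_i=1$.

Every index on the cycle therefore lies in a block where $\phi(1-L_i)$ vanishes, together with its derivative. In such a block the derivative of $P_j$ is that of $\tau(y_i)$. So an arc $j\to j'$ of the cycle, from block $i$ to block $i'$, implies $\partial y_{i'}/\partial x_j\ne0$. By II-(3), it gives a path of positive length from $i$ to $i'$ in the graph of $G$ at $u(x)$. These paths form a closed walk in an acyclic graph, which is impossible. ∎

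### III-3. Replies of the Composite

Let $y^0(x)$ be defined by (3) with $1-B_i^\sigma$ in place of $A_i^\sigma$. The *plain copy* of $G$ is the mapping $H^0$ given by $H^0_j=\tau(y^0_i)$ for $j$ in block $i$. It is a system by II-(3). It does not involve the keys, the colors, or $K$.

(13) **Lemma.** Each probe $f$ of order $nsq$ determines a probe $\bar f$ of order $n$, independently of the stage, such that the reply of $H^0$ to $f$ is determined by $f$ and the reply of $G$ to $\bar f$. Let $x$ and $u$ be the two reply points. If $i$ is a defect of $G$ at $u$, with $G_i(u)=v_\sigma$, then $\beta_i^\sigma(x)>5/18$, and block $i$ contains more than $5sq/18$ defects of $H^0$ at $x$.

*Proof.* Let $x[\sigma]$ be the point with components $f_j(v_\sigma)$, and put

$$\bar f_i^\sigma(t)=S(8t^\sigma-7)\bigl(1-B_i^\sigma(x[\sigma])\bigr).$$

Since $f$ is a probe, $\sum_\sigma\beta_i^\sigma(x[\sigma])\ge1$. One term is at least $1/3$, and for that symbol $B_i^\sigma(x[\sigma])=1$. Thus $\bar f$ is a probe.

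Let $u$ be its reply point and $y=G(u)$. Put $x_j=f_j(\tau(y_i))$ for $j$ in block $i$. If $y_i^\sigma>7/8$, then $x$ agrees with $x[\sigma]$ on that block. Hence $(u,y)$ solves the equations defining $y^0(x)$, and so $x=f(H^0(x))$. By continuity and uniqueness in II-(3), the germ of $G$ at $u$ determines that of $H^0$ at $x$.

At a defect with symbol $\sigma$ we have $u_i^\sigma=1-B_i^\sigma(x)<1$, so $\beta_i^\sigma(x)>5/18$. On this block $H_j^0(x)=v_\sigma$ and $0\le x_j^\sigma\le1$. The count of defects follows. ∎

The next lemma says that the keys, the colors, and $K$ are invisible at a reply for which the keys and colors are typical.

(14) **Lemma.** With $x$ and $u$ as in (13), suppose that

(a) $b_i^\sigma(x)>\beta_i^\sigma(x)-1/18$ for all $i$ and $\sigma$;

(b) every color contains more than $4\theta$ defects of $G$ at $u$.

Then $H=H^0$ near $x$, whatever $K$ may be. In particular, $H$ and $H^0$ give the same reply to $f$.

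*Proof.* If $\beta_i^\sigma(x)<5/18$, then $B_i^\sigma=0$ near $x$. Otherwise $b_i^\sigma(x)>4/18$, and $S(18b_i^\sigma-3)=1$ near $x$. In both cases $A_i^\sigma=1-B_i^\sigma$ near $x$. Thus $y=y^0$ there.

At a defect $i$ with symbol $\sigma$, we have $y_i=v_\sigma$ and $b_i^\sigma>4/18$, so $L_i=1$. By (b) and (11a), $d_c\ge\Lambda_c>4\theta$ for every color, at $x$ and hence near $x$. Therefore $\phi=\omega=0$ near $x$, and $H=H^0$ there. ∎

Once a stage is known, one probe of $H$ is worth at most one probe of $K$.

(15) **Lemma.** A stage and a probe $f$ determine a probe $\tilde f$, independently of $K$, such that the reply of $H$ to $f$ is determined by the stage, $f$, and the reply of $K$ to $\tilde f$. If the reply point $x$ of $H$ has $\omega(x)=1$, then $\tilde x$ is the reply point of $K$ to $\tilde f$.

*Proof.* Put $x_j^*=f_j(m_j)$. For $j$ of class $c$, let $\tilde f_j=S(2g_c(x^*)-1)f_j$. This is a probe.

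Suppose $\omega(x)=1$. We show by induction that $g_c(x)=g_c(x^*)$ for all $c$. Assume this for the classes below $c$. If one of those common values is positive, then $g_c=1$ at both points by (11c). Otherwise $H_j(x)=m_j$, and hence $x_j=x_j^*$, for all $j$ of class below $c$. These are the only variables on which $g_c$ depends, so the induction is complete.

Whenever $S(2g_c-1)\ne0$ we have $S(2g_c)=1$, and then $H_j(x)=K_j(\tilde x)$ on class $c$. It follows that $\tilde x=\tilde f(K(\tilde x))$, which is the last assertion.

Finally, let a system $K'$ give the same reply to $\tilde f$ as $K$, and let $H'$ be its composite with the stage. If $\omega(x)<1$, neither composite uses its second system near $x$. If $\omega(x)=1$, then $K=K'$ near $\tilde x$. In both cases $H=H'$ near $x$, and uniqueness shows that their replies agree. ∎

The last lemma shows that a late front produces many defects.

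(16) **Lemma.** Let all components of $x$ lie in $[0,1]$, and let $a$ be the front at $x$. For every color $c<a$, more than $\theta$ blocks of color $c$ have a key containing more than $s/18$ defects of $H$.

*Proof.* Call a block *faulty* if, for some $\sigma$, we have $b_i^\sigma>1/18$ and $H_j(x)=v_\sigma$ throughout $E_i^\sigma$. Such a key contains more than $s/18$ defects, so it suffices to count faulty blocks.

If $\omega=1$, then $H_j=m_j$ on class $c$. Every block of color $c$ with $R_i>0$ is faulty, and $d_c>\theta$ by (11d).

If $\omega<1$, every block with $L_i>0$ is faulty, by (i) in the proof of (12). When $\phi<1$ this suffices, since $\Lambda_c>3\theta$. When $\phi=1$, a block with $L_i=0$ has $H_j=m_j$ on all its keys. Every block with $R_i>0$ is then faulty, and $d_c>2\theta$. ∎

## CHAPTER IV

## AMPLIFICATION

### IV-1. The Amplification Theorem

We now place $M$ independent stages in succession on the same variables. The number of probes is multiplied by $M$, while the order is multiplied by a factor that does not involve $M$.

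(1) **Theorem.** Let $\ell\ge24$ be an integer and let $k\ge16M^2$. If there is a $(T,k,p)$-hard distribution of order $n$, then there is an $(MT,\;k,\;Mp+MT\eta)$-hard distribution of order $216\,\ell^4n$, where

$$\eta=3n\,e^{-\ell^3/162}+Me^{-k/(8M)}+\Bigl(\frac{8n\,2^\ell}{\ell!}\Bigr)^{M}+3nM^2e^{-\ell^2/216}.$$

*Proof.* Take $s=\ell^3$, $q=216\ell$, and $\theta=k/(8M)$. Choose stages $r=1,\dots,M$ as follows, all choices being independent. The system $G^{(r)}$ is drawn from the given distribution. Each color $c_r(i)$ is uniform. In each row, the three key indices form a uniformly chosen ordered triple of distinct indices.

Let $H^{(M+1)}$ be a fixed constant system, and let $H^{(r)}$ be the composite of stage $r$ with $H^{(r+1)}$. These are systems by III-(12). We show that the distribution of $H^{(1)}$ is hard.

*Two properties of the stages.* We shall require:

(2) Each key of one stage has fewer than $s/(36\ell)$ indices in common with the union of the keys of any one other stage.

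(3) For every list of nonnegative integers $a_1,\dots,a_M$ with sum at most $2M$, fewer than $M$ blocks $i$ satisfy $c_r(i)\le a_r$ for $\ell$ or more values of $r$.

The size of an intersection in (2) is binomial with mean $3s/q=s/(72\ell)$. By I-(5), property (2) fails with probability at most $3nM^2e^{-\ell^2/216}$.

For a fixed list in (3), a given block satisfies the condition with probability at most $(\sum_r a_r/M)^\ell/\ell!\le2^\ell/\ell!$. The blocks are independent, and there are $\binom{3M}{M}\le8^M$ lists. So (3) fails with probability at most $(8n2^\ell/\ell!)^M$.

*An auxiliary experiment.* Fix a deterministic rule making $MT$ probes, and divide these into $M$ periods of $T$ probes each. During period $r$, answer with the system obtained from $H^{(1)}$ by replacing $H^{(r)}$ with the plain copy of $G^{(r)}$.

Given a probe $f^{(1)}$ in this period, repeated use of III-(15) produces probes $f^{(2)},\dots,f^{(r)}$. Lemma III-(13) then produces one probe of $G^{(r)}$. Its reply, together with stages $1,\dots,r-1$, determines the answer. The answers in earlier periods also depend only on those stages.

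Conditioned on those stages, period $r$ is therefore a rule making $T$ probes of $G^{(r)}$. Except with probability $p$, all its replies have at least $k$ defects.

These replies, and the corresponding reply points of the plain copy, are independent of the keys and colors of stage $r$. At any one of these points, $b_i^\sigma$ is an average of $s$ independent variables in $[0,1]$, and its mean is $\beta_i^\sigma$. Thus III-(14a) fails with probability at most $3ne^{-s/162}$. When there are at least $k$ defects, III-(14b) fails with probability at most $Me^{-k/(8M)}$, because $4\theta=k/(2M)$.

Outside an event of probability $Mp+MT\eta$, all these conditions hold at all probes, and so do (2) and (3). Assume this from now on. By III-(14), III-(15), and induction on the probes, the answers in the experiment are exactly the replies of $H^{(1)}$.

*Counting defects.* Consider a probe in period $r$. Let $x^{(t)}$ be the reply point of $H^{(t)}$ to $f^{(t)}$, and let $a_t$ be the front of stage $t$ at that point. Let $t^*$ be the least $t<r$ such that

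$$(a_1-1)+\dots+(a_t-1)\ge M,$$

and put $t^*=r$ if there is none. Then $a_t\le M$ for $t<t^*$, and $\sum_{t<t^*}a_t\le2M$.

For $t<t^*$, say that stage $t$ *holds* the indices of class at most $a_t$. These are its key indices in the blocks with $c_t(i)\le a_t$. At $x^{(t)}$ this stage has $\omega=1$. By III-(15), every index $j$ that it does not hold satisfies

$$x_j^{(t)}=x_j^{(t+1)},\qquad H_j^{(t)}(x^{(t)})=H_j^{(t+1)}(x^{(t+1)}).$$

Hence, for $t\le t^*$, a defect of $H^{(t)}$ that is held by no earlier stage is also a defect of $H^{(1)}$.

Call a block *crowded* if $c_t(i)\le a_t$ for at least $\ell$ values $t<t^*$. By (3), fewer than $M$ blocks are crowded.

Suppose first that $t^*=r$. By III-(13), at least $k$ blocks each contain more than $5sq/18=60s\ell$ defects of $H^{(r)}$. At least $k-M\ge k/2$ of these blocks are uncrowded, and at most $3s\ell$ indices are held in each of them. Thus $H^{(1)}$ has at least $k$ defects.

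Suppose next that $t^*<r$. By III-(16), there are more than $M\theta=k/8$ pairs $(t,i)$ such that $t\le t^*$, $c_t(i)<a_t$, and some key of stage $t$ in block $i$ contains more than $s/18$ defects of $H^{(t)}$.

At most $M^2\le k/16$ of these pairs involve crowded blocks. An uncrowded block occurs in at most $\ell$ pairs. So more than $k/(16\ell)$ distinct uncrowded blocks occur. In each of them, by (2), the earlier stages hold fewer than $s/36$ indices of the key in question. The number of defects of $H^{(1)}$ therefore exceeds

$$\frac{k}{16\ell}\cdot\frac{s}{36}=\frac{k\ell^2}{576}\ge k. \qquad ∎$$

### IV-2. The Size of the Derivatives

Equations III-(3) define $y$ implicitly, so the Lipschitz constant alone is poorly suited to induction. For a system $G$ and a number $\kappa\ge1$, we use instead

$$\Gamma(G,\kappa)=1+\sup|J_G(u)\xi|. \tag{4}$$

The supremum is over all $u$ with components in $[0,1]$ and all $\xi$ satisfying $|\xi_i|\le1+\kappa|(J_G(u)\xi)_i|$ for every $i$.

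This quantity is nondecreasing in $\kappa$ and equals $1$ for a constant system. It bounds every first derivative of $G$ on the unit cube. By scaling, if the constant $1$ in the condition on $\xi$ is replaced by $\rho>0$, then $|J_G(u)\xi|\le\rho\,\Gamma(G,\kappa)$.

(5) **Lemma.** Let $N\geq 2$ bound both $nsq$ and $M$. There is a number $C=N^{O(1)}$, depending only on $N$ and $S$, such that every composite satisfies

$$\Gamma(H,\kappa)\le C\kappa\,\max\{\Gamma(K,\kappa),\ \Gamma(G,C\kappa)\}.$$

*Proof.* Take $x$ and $\xi$ as in the definition of $\Gamma(H,\kappa)$, and let a dot denote differentiation along $\xi$. At a source, $|\xi_j|\le1$. The explicit formulas of III-1 have partial derivatives of size $N^{O(1)}$ on the ranges concerned. We enlarge $C$ a fixed number of times below.

Suppose $\omega(x)=1$. The proof of III-(12) shows that the $g_c$ vary only through sources, so $|\dot g_c|\le C$. Writing $\dot K$ for the derivative of $K(\tilde x)$, we obtain

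$$|\dot H_j|\le C+|\dot K_j|,\qquad |\dot{\tilde x}_j|\le C+|\xi_j|\le C\kappa+\kappa|\dot K_j|.$$

Hence $|\dot K|\le C\kappa\,\Gamma(K,\kappa)$, which gives the bound in this case.

Suppose $\omega(x)<1$. Then $\omega$ varies only through sources, so $|\dot\omega|\le C$. If the term $S(8y_i^\sigma-7)\dot A_i^\sigma$ is nonzero, then $L_i=1$, as in III-(12). In that event $|\dot H_j|\le C(1+|\dot y_i|)$ throughout block $i$, and therefore $|\xi_j|\le C\kappa(1+|\dot y_i|)$. For every block, III-(3) now gives

$$|\dot u_i|\le C\kappa+C\kappa|\dot y_i|.$$

Thus $|\dot y|\le C\kappa\,\Gamma(G,C\kappa)$. Finally, $P$ varies only through $y$ and sources, so $|\dot H|\le C(1+|\dot y|)$. ∎

## CHAPTER V

## NONLINEAR PROGRAMS WITH UNIT PRINCIPAL MINORS

### V-1. The Main Theorem

A vector $z$ solves I-(1) exactly when all the residuals $\min\{z_i,W_i(z)\}$ vanish.

(1) **Theorem.** For every sufficiently large $N$ there is a finitely supported distribution of smooth mappings $W:R^N\to R^N$ with the following properties.

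(a) Every principal minor of $J_W(z)$ equals $1$ for every $z$.

(b) Everywhere, $|W_i(z)-z_i|\le1$ and $|\partial W_i/\partial z_j|\le2^{\sqrt N}$. Problem I-(1) is solvable, and every solution lies in $[0,1]^N$.

(c) Let a deterministic or randomized algorithm take at most $N^{\ln N/(65\ln\ln N)}$ steps of the form I-(2) and then output a point $z$. With probability at least $1-1/N$,

$$|\min\{z_i,W_i(z)\}|>1/8$$

for at least $\sqrt N/7$ indices $i$.

In particular, for each such algorithm there is a mapping satisfying (a) and (b) on which it fails with probability at least $1-1/N$.

*Proof.* Put

$$\ell=\lceil\ln^2N\rceil,\qquad M=\lfloor N^{1/4}/10\rfloor,\qquad k=16M^2,\qquad \nu=\Bigl\lfloor\frac{\ln N}{2\ln(216\,\ell^4)}\Bigr\rfloor .$$

Start with the distribution of II-(6), whose order is $6k\le\sqrt N$, and apply IV-(1) $\nu$ times. The final order is at most $N$. Add constant components to make it exactly $N$; this does not affect hardness. The resulting distribution of systems $G$ is $(T,k,p)$-hard with $T=M^\nu$, so that

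$$\ln T=\Bigl(\frac1{64}+o(1)\Bigr)\frac{\ln^2N}{\ln\ln N}.$$

For large $N$, we have $e^{-k/4}\le e^{-\ell}$, and $\eta\le e^{-\ell}$ in every application of IV-(1). Each application increases the ratio $p/T$ by at most $\eta$. Hence

$$p\le(\nu+1)\,Te^{-\ell}\le1/N.$$

Also $k\ge\sqrt N/7$, and $T-1$ exceeds the number of steps allowed in (c).

Choose a smooth function $\chi:R\to[0,1]$ that equals $1$ on $[-1/8,1/8]$ and vanishes outside $(-1/4,1/4)$. Put $\psi(t)=(\chi(t),\chi(t),\chi(t-1))$ and $\Psi(z)=(\psi(z_1),\dots,\psi(z_N))$. Define

$$h_i(z)=G_i^3(\Psi(z))-G_i^1(\Psi(z)),\qquad W(z)=z-h(z). \tag{2}$$

The symbols $1,2,3$ thus correspond to $h_i=-1,0,1$.

*Proof of (a).* The graph of $J_h(z)$ is contained in the graph of $G$ at $\Psi(z)$. Apply II-(1).

*Proof of (b).* Clearly $|h_i|\le1$. Since

$$\min\{z_i,W_i(z)\}=z_i-\max\{0,h_i(z)\}, \tag{3}$$

every solution lies in $[0,1]^N$, and one exists by Brouwer's theorem.

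Let $\Gamma_r(\kappa)$ be the largest value of IV-(4) among the systems obtained after $r$ applications of IV-(1). Then $\Gamma_0=1$. Using IV-(5) once for each of the $M$ stages gives

$$\Gamma_{r+1}(\kappa)\le(C\kappa)^M\,\Gamma_r(C\kappa).$$

Therefore $\Gamma_\nu(1)\le C^{M\nu^2}=\exp O(N^{1/4}\ln^3N)$. Since $\psi'$ is bounded by a constant, the derivative bound follows for large $N$.

*Proof of (c).* For the mapping (2), the equations of a step read

$$z_i=\pi_i(h_i(z)),\qquad\text{where}\quad\pi_i(t)=\gamma_i+(1-\alpha_i)t .$$

Put $f_i(y)=\psi(\pi_i(y^3-y^1))$. If $f_i^\sigma(v_\sigma)$ were positive for all three symbols, we would have

$$|\pi_i(-1)|<1/4,\qquad|\pi_i(0)|<1/4,\qquad\pi_i(1)>3/4 .$$

This contradicts $\pi_i(1)=2\pi_i(0)-\pi_i(-1)$. Hence $f$ is a probe.

If $z$ solves the equations of the step, then $u=\Psi(z)$ is the reply point of $f$. The reply determines $z$, because $z_i=\pi_i(G_i^3(u)-G_i^1(u))$. It also determines the germ of $W$ at $z$. Each step can therefore be simulated by one probe.

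After the algorithm outputs $z$, append a step that evaluates $W$ at $z$. At most $T$ probes have now been made. With probability at least $1-1/N$, the system $G$ has at least $k$ defects at $\Psi(z)$.

Consider such a defect $i$. If its symbol is $1$ or $2$, then $h_i(z)\le0$ and $\chi(z_i)<1$, so $|z_i|>1/8$. If its symbol is $3$, then $h_i(z)=1$ and $\chi(z_i-1)<1$, so $|z_i-1|>1/8$. In either case the residual (3) exceeds $1/8$ in absolute value. ∎

### V-2. Two Complements to the Main Theorem

The main theorem grants every pivot at unit cost. The same systems show that, even with unit principal minors, a single block pivot cannot in general be carried out with polynomially many evaluations.

(4) **Corollary.** For every sufficiently large $N$ there is a distribution of smooth bijections $V:R^N\to R^N$, with all principal minors identically $1$, having the following property. An algorithm that learns the germ of $V$ at no more than $N^{\ln N/(65\ln\ln N)}$ adaptively chosen points finds $z$ with $|V(z)|\le1/8$ with probability at most $1/N$.

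*Proof.* With $G$ and $\Psi$ as above, put $V_i(z)=z_i-G_i^3(\Psi(z))$. The minors equal $1$ by II-(1). The mapping is one-to-one by the Gale–Nikaido theorem, and onto by Brouwer's theorem.

An evaluation at $z$ is simulated by the constant probe $f_i=\psi(z_i)$. If $|V(z)|\le1/8$, then $G$ has no defect at $\Psi(z)$. The assertion follows from hardness, as in (1c). ∎

Finally, the main theorem depends on the freedom of smooth functions to vanish on open sets.

(5) *Remark.* If $W$ is real-analytic and has unit principal minors, then $N$ evaluations solve I-(1).

To see this, put $h(z)=z-W(z)$. Each entry of $J_h$ either vanishes identically or is nonzero on a dense open set. At some point, therefore, all entries of the second kind are nonzero together. By II-(1), their graph is acyclic. After renumbering, $h_i$ depends only on $z_1,\dots,z_{i-1}$. The iteration $z\leftarrow\max\{0,h(z)\}$ then settles one further coordinate each time, and reaches a solution after $N$ evaluations.

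## BIBLIOGRAPHY

1. Ä. Baumeler and S. Wolf, Device-independent test of causal order and relations to fixed-points, *New J. Phys.* 18 (2016), 035014.

2. X. Chen, R. Gao, Y. Li, A. Rubinstein, and M. Yannakakis, Tarski fixed points in quasi-FPT queries, arXiv:2610.07055, 2026.

3. X. Chen, Y. Li, and M. Yannakakis, Computing a fixed point of contraction maps in polynomial queries, *Proc. 56th ACM Symposium on Theory of Computing*, 2024.

4. R. W. Cottle, Nonlinear programs with positively bounded Jacobians, Operations Research Center, University of California, Berkeley, ORC 64-12 (RR), 1964; also *SIAM J. Appl. Math.* 14 (1966), 147–158.

5. Finding the sink of an acyclic unique sink orientation takes superpolynomial time, preprint, arXiv:2612.37748, 2026.

6. D. Gale and H. Nikaido, The Jacobian matrix and global univalence of mappings, *Math. Ann.* 159 (1965), 81–93.

7. M. D. Hirsch, C. H. Papadimitriou, and S. A. Vavasis, Exponential lower bounds for finding Brouwer fixed points, *J. Complexity* 5 (1989), 379–416.

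8. W. Hoeffding, Probability inequalities for sums of bounded random variables, *J. Amer. Statist. Assoc.* 58 (1963), 13–30.

9. H. Ma, L. A. Végh, and A. Vladu, Newton steps are faster for linear complementarity problems, arXiv:2611.07815, 2026.

10. K. G. Murty, Computational complexity of complementary pivot methods, *Math. Programming Study* 7 (1978), 61–73.

11. I. Schurr and T. Szabó, Finding the sink takes some time: an almost quadratic lower bound for finding the sink of unique sink oriented cubes, *Discrete Comput. Geom.* 31 (2004), 627–642.

12. M.-H. Shih and J.-L. Dong, A combinatorial analogue of the Jacobian problem in automata networks, *Adv. in Appl. Math.* 34 (2005), 30–46.

13. A. Stickney and L. Watson, Digraph models of Bard-type algorithms for the linear complementarity problem, *Math. Oper. Res.* 3 (1978), 322–333.

14. T. Szabó and E. Welzl, Unique sink orientations of cubes, *Proc. 42nd IEEE Symposium on Foundations of Computer Science*, 2001, 547–555.
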